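\documentclass[a4paper,11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\BP}{\mathcal P}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\HS}[1]{\|#1\|_{\mathrm{HS}}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A sharp quantitative view of weak convergence in variable
metric forward-backward methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

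\begin{document}
\maketitle

\begin{abstract}
Several primal-dual methods used in image recovery are instances of the
variable metric forward-backward algorithm, whose iterates are known to
converge weakly. We show that, under the same hypotheses, this conclusion
can be strengthened to variation inequalities whose constants depend
neither on the dimension nor on the operators. If the metric grows by a
total factor of at most $\kappa$, a linear measurement of the averaged
iterates has $O(\delta^{-r})$ fluctuations of size $\delta$, where
$r=\pi/\arcsin(\kappa^{-1/2})$. In minimization problems the same holds for
the iterates themselves. The exponent $r$ is optimal for every $\kappa>1$,
and so is the dependence of our inequalities on the total variation of the
metric. Consequences for two classes of primal-dual algorithms are given.
\end{abstract}

\section{Introduction}
Convex models in image recovery, taken alone or together with their duals,
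lead to problems of the form
\begin{equation}\label{e:prob}
\text{find}\;\;x\in\HH\;\;\text{such that}\;\;0\in Ax+Bx,
\end{equation}
where $\HH$ is a Hilbert space, $A$ is maximally monotone, and $B$ is
cocoercive. Building on \cite{CV13,CV14}, Combettes, Condat, Pesquet, and
V\~u \cite[Theorem~3.1]{CCPV} showed that the forward-backward algorithm
converges weakly to a solution to \eqref{e:prob} when it is relaxed,
perturbed by summable errors, and preconditioned by a bounded and
essentially increasing sequence of operators $(V_n)_{n\in\NN}$. They
derived two families of primal-dual methods from this theorem. Weak
convergence means that each linear measurement $\scal{x_n}{u}$ of the
iterates, such as a local mean or a wavelet coefficient, eventually
settles. One cannot say in general when it settles, and neither the
iterates \cite{Gul} nor their averages \cite{BT} need converge strongly.
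One can ask, however, \emph{how many times} a measurement may change by a
given amount $\delta$, and how this number is affected by the changes of
metric.

Later work on variable metrics has weakened the smoothness assumptions
\cite{Sal}, enlarged the range of the relaxations \cite{CTZ}, and allowed
degenerate \cite{LMN} or learned \cite{SO} metrics. It does not address
this question. Quantitative results on the oscillations of Fej\'er monotone
sequences are obtained in \cite{KLN}, for varying distances in \cite{Pis},
which is the closest work to ours, and for stochastic algorithms in
\cite{NPP}. They rely on compactness and involve covering numbers, which
are exponential in the dimension. The length estimates for steepest descent
curves \cite{MP} are also finite-dimensional. Without compactness, a rate
of metastability of very high complexity for Baillon's ergodic theorem is
given in \cite{Koh}. For martingales and linear ergodic averages, on the
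other hand, there is a classical bound of order $\delta^{-2}$ on the number
of fluctuations (see \cite{JKRW} and the references therein).

Our main finding is that the exponent $2$ does not survive the changes of
metric allowed in \cite{CCPV}. If the metric grows by a total factor of at
most $\kappa$, the right exponent is
\begin{equation}\label{e:r}
r=\frac{\pi}{\arcsin(\kappa^{-1/2})}\in\left[2,+\infty\right[.
\end{equation}
For instance, $r=4$ when $\kappa=2$, and $r=6$ when $\kappa=4$. More
precisely, if $\sum_n\|V_{n+1}-V_n\|\le\Lambda\in[0,+\infty]$, the largest
possible sum of $k$ successive oscillations of a measurement is of order
\begin{equation}\label{e:Psi}
\Psi(k)=k^{1/2}\min\{k,1+\Lambda\}^{1/2-1/r}\le k^{1-1/r}.
\end{equation}
This holds for the averaged iterates, and for the iterates themselves in
minimization problems. For the iterates of a general inclusion, the bound
contains a residual term. That term cannot be removed, and the bound is
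still strong enough to imply the theorem of \cite{CCPV}.

Section~\ref{sec:2} fixes the notation. The main theorem is stated and
proved in Section~\ref{sec:3}, and it is applied to primal-dual methods in
Section~\ref{sec:4}. In Section~\ref{sec:5}, we construct examples which
attain the bounds.

\section{Notation and background}\label{sec:2}
The spaces $\HH$ and $\GG$ are nonzero real Hilbert spaces, with scalar
product $\scal{\cdot}{\cdot}$. Bounded self-adjoint operators are ordered
by the Loewner order $\preccurlyeq$. For $\alpha>0$, $\BP_\alpha(\HH)$ is
the set of those $U$ such that $\alpha\Id\preccurlyeq U$, and
$\|x\|_U=\sqrt{\scal{Ux}{x}}$. An operator $B\colon\HH\to\HH$ is
$\beta$-cocoercive if $\scal{x-y}{Bx-By}\ge\beta\|Bx-By\|^2$ for all $x$
and $y$. We write $J_A=(\Id+A)^{-1}$, $\Gamma_0(\HH)$ for the proper lower
semicontinuous convex functions, and $\prox_f^{U^{-1}}=J_{U\partial f}$.

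We use the following standard facts \cite{BC}. If $A$ is maximally monotone
and $V\in\BP_\alpha(\HH)$, then $J_{VA}$ is defined on $\HH$ and
nonexpansive for $\|\cdot\|_{V^{-1}}$. If, in addition, $B$ is cocoercive,
then $A+B$ is maximally monotone, so that its graph is sequentially closed
in the weak$\times$strong topology. A $\nu$-Lipschitzian gradient of a
convex function is $\nu^{-1}$-cocoercive.

A measurement is modeled by a Hilbert--Schmidt operator
$K\colon\HH\to\GG$. The basic examples are $K=\scal{\cdot}{u}$, for which
$\HS{K}=\|u\|$, and the identity of $\RR^d$, for which $\HS{K}=\sqrt d$. On
the Hilbert tensor product $\GG\otimes\HH$, the linear functional
$u\otimes x\mapsto\scal{u}{Kx}$ has norm $\HS{K}$. An operator defined on
$\HH$ acts on $\GG\otimes\HH$ through the second factor, and this preserves
norms and order.

For a sequence $(y_n)_{n\in\NN}$ and $\delta>0$, the number of
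$\delta$-fluctuations is the supremum of those $k$ for which there exist
$m_1<m_1'\le m_2<m_2'\le\cdots\le m_k<m_k'$ with
$\|y_{m_j'}-y_{m_j}\|\ge\delta$ for every $j$. The sequence has finite
$p$-variation if the sums $\sum_j\|y_{n_j}-y_{n_{j-1}}\|^p$ are bounded
over all choices of $n_0<\cdots<n_k$. Given strictly positive weights
$(\tau_n)_{n\in\NN}$, we set
\begin{equation}\label{e:avg}
T_n=\sum_{l=0}^n\tau_l\quad\text{and}\quad
\overline{y}_n=\frac{1}{T_n}\sum_{l=0}^n\tau_ly_l.
\end{equation}
Finally, $t^+=\max\{t,0\}$, and integrals over the unit circle
$\{\zeta=e^{\ii t}\}$ are taken with respect to $dt/(2\pi)$.

\section{A quantitative form of the forward-backward theorem}\label{sec:3}

\subsection{Statement}

\begin{theorem}\label{t:1}
Let $\alpha,\beta,\mu>0$ and $\varepsilon\in\left]0,1\right]$. Let
$A\colon\HH\to2^{\HH}$ be maximally monotone, let $B\colon\HH\to\HH$ be
cocoercive, and let $z\in\zer(A+B)$. Let $(\eta_n)_{n\in\NN}$ be a summable
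sequence in $\left[0,+\infty\right[$ and let $(V_n)_{n\in\NN}$ be a
sequence in $\BP_\alpha(\HH)$ such that, for every $n\in\NN$,
\begin{equation}
\|V_n\|\le\mu,\qquad V_n\preccurlyeq(1+\eta_n)V_{n+1},\qquad
V_n^{1/2}BV_n^{1/2}\;\text{is $\beta$-cocoercive}.
\end{equation}
Let $\lambda_n\in[\varepsilon,1]$ and
$\gamma_n\in[\varepsilon\beta,(2-\varepsilon)\beta]$, let $(a_n)_{n\in\NN}$
and $(b_n)_{n\in\NN}$ be absolutely summable in $\HH$, let $x_0\in\HH$, and
iterate
\begin{equation}\label{e:fb}
x_{n+1}=x_n+\lambda_n\Big(J_{\gamma_nV_nA}
\big(x_n-\gamma_nV_n(Bx_n+b_n)\big)+a_n-x_n\Big).
\end{equation}
Set $\Pi_n=\prod_{l<n}(1+\eta_l)$, take $\kappa\ge1$ and
$\Lambda\in[0,+\infty]$ such that
\begin{equation}\label{e:kappa}
(\forall n\in\NN)\quad\Pi_nV_n\preccurlyeq\kappa V_0,
\qquad\text{and}\qquad\sum_{n\in\NN}\|V_{n+1}-V_n\|\le\Lambda,
\end{equation}
and define $r$ and $\Psi$ by \eqref{e:r} and \eqref{e:Psi}. Form the
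averages \eqref{e:avg} with $\tau_n=\lambda_n\gamma_n$, and set
\begin{equation}
D=\|x_0-z\|+\sum_{n\in\NN}(\|a_n\|+\|b_n\|),\qquad
\rho_n=\|x_n-J_{\gamma_nV_nA}(x_n-\gamma_nV_nBx_n)\|.
\end{equation}
Then $(x_n)_{n\in\NN}$ converges weakly to a point in $\zer(A+B)$.
Moreover, there is a constant $C$, depending only on
$(\alpha,\beta,\mu,\varepsilon,\sum_n\eta_n,\kappa)$, such that
$\sum_n\rho_n^2\le CD^2$ and such that the following hold for every
Hilbert--Schmidt operator $K\colon\HH\to\GG$, every $k\ge1$, and all
integers $0\le n_0<\cdots<n_k$.
\begin{enumerate}[\rm(i)]
\item
$\displaystyle\sum_{j=1}^k\|K(x_{n_j}-x_{n_{j-1}})\|\le C\HS{K}\Psi(k)
\Big(D^2+\frac Dk\sum_{j=1}^kn_{j-1}\rho_{n_j}\Big)^{1/2}$.
\item
$\displaystyle\sum_{j=1}^k\|K(\overline{x}_{n_j}-\overline{x}_{n_{j-1}})\|
\le CD\HS{K}\Psi(k)$.
\item
If $A=\partial f$ and $B=\nabla h$, where $f\in\Gamma_0(\HH)$ and
$h\colon\HH\to\RR$ is convex and differentiable, then
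$\displaystyle\sum_{j=1}^k\|K(x_{n_j}-x_{n_{j-1}})\|\le CD\HS{K}\Psi(k)$.
\end{enumerate}
\end{theorem}

Condition \eqref{e:kappa} is no restriction, as it always holds with
$\kappa=(\mu/\alpha)\exp(\sum_n\eta_n)$ and $\Lambda=+\infty$. The
hypotheses are therefore exactly those of \cite[Theorem~3.1]{CCPV}. In (i),
the right-hand side is of order $D\HS{K}\Psi(k)$ whenever
$n_{j-1}\rho_{n_j}\le D$ for every $j$; once $n_{j-1}$ is chosen, this
excludes at most $Cn_{j-1}^2$ values of $n_j$. Except for (iii), the proof
also covers the over-relaxations
$\varepsilon\le\lambda_n\le2-\gamma_n/(2\beta)-\varepsilon/2$, of the type
considered in \cite{CTZ}.

\begin{corollary}\label{c:1}
In the setting of Theorem~\ref{t:1}, let $\delta>0$ and set
$X=D\HS{K}/\delta$. Then $(K\overline{x}_n)_{n\in\NN}$ has at most
\begin{equation}\label{e:count}
C\min\big\{X^r,\,(1+\Lambda)^{1-2/r}X^2\big\}
\end{equation}
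$\delta$-fluctuations, and it has finite $p$-variation for every $p>r$. In
case {\rm(iii)}, the same is true of $(Kx_n)_{n\in\NN}$. If
$\dim\HH=d<+\infty$, one can take $\Lambda=Cd$.
\end{corollary}

\begin{proof}
The existence of $k$ fluctuations implies that
$k\le CX\Psi(2k)\le2CX\Psi(k)$, which gives \eqref{e:count}. Hence the
$j$th largest increment along any subsequence is at most
$CD\HS{K}j^{-1/r}$, and the $p$-variation is finite for $p>r$. Lastly,
$\|V_{n+1}-V_n\|\le\operatorname{tr}(\Pi_{n+1}V_{n+1}-\Pi_nV_n)+\mu\eta_n$
in finite dimension, and the traces telescope.
\end{proof}

\subsection{A variation inequality for decreasing metrics}
The exponent \eqref{e:r} comes from the next lemma. Its proof uses an
analytic multiplier with bounded argument, a device borrowed from the work
of Helson and Szeg\H{o} on the angle between past and future \cite{HS}.

\begin{lemma}\label{l:1}
Let $\kappa\ge1$, and let $u$, $(\xi_i)_{1\le i\le m}$, and
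$(\xi'_i)_{1\le i\le m}$ be vectors in a real Hilbert space such that
$\|u\|\le1$ and $\scal{\xi_i}{u}\ge0$ for every $i$. Set
\begin{equation}
b_{ij}=\scal{\xi_i+(\kappa-1)\xi_i'}{\xi_j}
-(\kappa-1)\scal{\xi_i-\xi_i'}{\xi_j'}.
\end{equation}
Then $\big(\sum_{i}\scal{\xi_i}{u}\big)^2
\le20\,m^{1-2/r}\sum_{1\le i\le j\le m}|b_{ij}|$.
\end{lemma}

\begin{proof}
Set $\varphi=\pi/r$, so that $\kappa-1=\cot^2\varphi$, and set
$\varrho=1-1/(2m)$. Since $0<2/r\le1$, the Taylor coefficients $c_l$ of
$\omega(\zeta)=(1-\varrho\zeta)^{-2/r}$ lie in $[0,1]$. Furthermore,
$|\arg\omega|<\varphi$ on the unit circle. Complexify the space, with a
scalar product linear in its first argument, and set
$\Xi=\sum_j\zeta^j\xi_j$ and $\Xi'=\sum_j\zeta^j\xi'_j$. Then
\[
\sum_{i\le j}c_{j-i}b_{ij}=\int\omega\Big(\|\Xi\|^2+(\kappa-1)
\big(\|\Xi'\|^2+2\ii\operatorname{Im}\scal{\Xi'}{\Xi}\big)\Big).
\]
Write $\omega=a+\ii b$, where $a>0$, take real parts, and use
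$a\|\Xi'\|^2-2|b|\,\|\Xi'\|\,\|\Xi\|\ge-(b^2/a)\|\Xi\|^2$. We obtain
\begin{equation}\label{e:sector}
\sum_{i\le j}|b_{ij}|\ge
\int a\big(1-\cot^2\varphi\,\tan^2(\arg\omega)\big)\|\Xi\|^2,
\end{equation}
and the integrand is nonnegative. On the arc $|t|\le1/(4m)$, whose measure
is $1/(4\pi m)$, the number $1-\varrho\zeta$ lies within $1/(4m)$ of
$1/(2m)$. There, $|\arg\omega|\le\varphi/3\le\pi/6$ and
$a\ge m^{2/r}\sqrt3/2$. In addition, $\cot\varphi\tan(\varphi/3)\le1/3$ and
$\|\Xi\|\ge\operatorname{Re}\scal{\Xi}{u}\ge\cos(1/4)\sum_i\scal{\xi_i}{u}$.
The claim follows by restricting \eqref{e:sector} to this arc, since
$\frac1{4\pi}\cdot\frac{\sqrt3}{2}\cdot\frac89\cos^2\frac14>\frac1{20}$.
\end{proof}

We now bound the oscillations of an arbitrary sequence in terms of its lack
of Fej\'er monotonicity with respect to its own later terms or averages.

\begin{proposition}\label{p:1}
Let $(W_n)_{0\le n\le N}$ be self-adjoint operators such that
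$\Id\preccurlyeq W_N\preccurlyeq\cdots\preccurlyeq W_0\preccurlyeq\kappa\Id$
and $\sum_{n<N}\|W_n-W_{n+1}\|\le\Lambda$. Let $(x_n)_{0\le n\le N}$ be a
family in $\HH$ of diameter at most $R$, and set
\begin{equation}\label{e:G}
G_m(y)=\sum_{n<m}\big(\|x_{n+1}-y\|_{W_{n+1}}^2-\|x_n-y\|_{W_n}^2\big)^+.
\end{equation}
Let $0\le n_0<\cdots<n_k\le N$. Suppose that $y_j=x_{n_j}$ for every $j$,
or that $y_j=\overline{x}_{n_j}$ for every $j$. Then, for a constant $C$
depending only on $\kappa$ and for every Hilbert--Schmidt operator $K$,
\begin{equation}
\sum_{j=1}^k\|K(y_j-y_{j-1})\|\le C\HS{K}\Psi(k)
\Big(R^2+\frac1k\sum_{j=1}^kG_{n_{j-1}}(y_j)\Big)^{1/2}.
\end{equation}
\end{proposition}

\begin{proof}
We may assume that $\HS{K}=1$ and, after a translation, that
$\|x_n\|\le R$. Set $M=kR^2+\sum_{j=1}^kG_{n_{j-1}}(y_j)$. Write
$y_j-y_{j-1}=\sum_n\theta_{j,n}x_n$ with the natural coefficients, so that
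$\theta_{j,n}=0$ for $n>n_j$ and $\sum_n|\theta_{j,n}|\le2$. For every real
sequence $(\chi_n)$ and all $j$ and $l$,
\begin{gather}
\sum_{i=1}^j\Big|\sum_n\theta_{i,n}\chi_n\Big|
\le\sum_{n<n_j}|\chi_{n+1}-\chi_n|,\label{e:th1}\\
\sum_{i:\,n_i>l}\;\sum_{n\le l}|\theta_{i,n}|\le3.\label{e:th2}
\end{gather}
Both are clear when $y_j=x_{n_j}$. For averages, \eqref{e:th1} follows from
$\overline{\chi}_m=\chi_0+\sum_n(1-T_n/T_m)^+(\chi_{n+1}-\chi_n)$, in which
each coefficient increases with $m$ and stays in $[0,1]$. In \eqref{e:th2},
the index $i$ with $n_{i-1}\le l<n_i$, if there is one, contributes at most
$2$. Each other index contributes $T_l/T_{n_{i-1}}-T_l/T_{n_i}$, and these
terms add up to at most $1$.

Choose unit vectors $u_j\in\GG$ such that
$\scal{u_j}{K(y_j-y_{j-1})}=\|K(y_j-y_{j-1})\|$, and set
\[
d_j=u_j\otimes\sum_n\theta_{j,n}x_n,\qquad
\widetilde d_j=u_j\otimes\sum_n\theta_{j,n}W_nx_n.
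\]

\emph{Step 1: One-sided almost orthogonality.} As in Opial's argument
\cite{Opi,CV13}, we subtract two squared distances:
\[
2\scal{W_nx_n}{y_j-y_{j-1}}=\|x_n-y_{j-1}\|_{W_n}^2-\|x_n-y_j\|_{W_n}^2
+\|y_j\|_{W_n}^2-\|y_{j-1}\|_{W_n}^2.
\]
The last two terms are monotone in $n$. The total variation of a
nonnegative sequence is at most its first term plus twice the sum of its
positive increments. Hence, for $j\ge2$, the variation of the left-hand
side over $0\le n\le n_{j-2}$ is at most
$2G_{n_{j-2}}(y_{j-1})+2G_{n_{j-1}}(y_j)+CR^2$. By \eqref{e:th1}, this
bounds $\sum_{i\le j-2}|\scal{\widetilde d_i}{d_j}|$. The terms with
$i\in\{j-1,j\}$ are at most $4\kappa R^2$. Thus
\begin{equation}\label{e:s1}
\sum_{1\le i\le j\le k}|\scal{\widetilde d_i}{d_j}|\le CM.
\end{equation}

\emph{Step 2: Dilation.} Write $W_n=\Id+(\kappa-1)Q_n$, with $Q_n=0$ if
$\kappa=1$, and set $Q_{-1}=\Id$ and $Q_{N+1}=0$. We use Naimark's dilation
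of this decreasing family, that is, the isometry
\[
E\colon\HH\to\HH^{N+2}\colon x\mapsto
\big((Q_l-Q_{l+1})^{1/2}x\big)_{-1\le l\le N}.
\]
Let $E_nx$ be obtained from $Ex$ by setting to zero the components of index
$l<n$. Then $\scal{E_nx}{Ey}=\scal{Q_nx}{y}$, and
$\scal{(E-E_n)x}{E_{n'}y}=0$ if $n\le n'$. Set
$d_j'=u_j\otimes\sum_n\theta_{j,n}E_nx_n$. It follows that
\begin{equation}\label{e:s2a}
\scal{Ed_i+(\kappa-1)d_i'}{Ed_j}=\scal{\widetilde d_i}{d_j}
\end{equation}
and, by \eqref{e:th2} with $l=n_i-1$, that for every $i$
\begin{equation}\label{e:s2b}
\sum_{j\ge i}|\scal{Ed_i-d_i'}{d_j'}|\le
R^2\sum_n|\theta_{i,n}|\sum_{j\ge i}\sum_{n'<n}|\theta_{j,n'}|\le6R^2.
\end{equation}

\emph{Step 3: Groups on which the metric varies little.} Set
$\Lambda_l=\|W_l-W_{l+1}\|$ and give the time $n$ the label
$\lfloor8\sum_{l<n}\Lambda_l\rfloor$. Each $j$ for which $n_{j-1}$ and
$n_j$ have different labels forms a group by itself, and the maximal runs
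of remaining indices form the other groups. This splits $\{1,\ldots,k\}$
into $m\le\min\{k,16\Lambda+1\}$ consecutive groups. For a group $I$, set
\[
\xi_I=\sum_{j\in I}Ed_j,\qquad\xi_I'=\sum_{j\in I}d_j',\qquad
M_I=\sum_{i,j\in I,\;i\le j}|\scal{\widetilde d_i}{d_j}|.
\]
We claim that
\begin{equation}\label{e:s3}
\|\xi_I\|^2+\|\xi'_I\|^2\le C(R^2+M_I).
\end{equation}
This is clear if $I$ is a singleton. Otherwise, set $s=n_{\min I-1}$ and
$t=n_{\max I}$, so that $\sum_{s\le l<t}\Lambda_l\le1/8$. Set
$Y_j=\sum_{i\in I,\,i\le j}d_i$, and pick $j\in I$ for which $Y=\|Y_j\|$ is
largest. For $i\in I$ and $n\le n_i$, we have
$\|W_n-W_{n_i}\|\le\kappa1_{\{n<s\}}+\sum_{\max\{n,s\}\le l<n_i}\Lambda_l$.
Hence \eqref{e:th2} gives
$\sum_{i\in I}\|\widetilde d_i-W_{n_i}d_i\|\le CR$. Summing over $i\in I$
such that $i\le j$, we get
\begin{align*}
2M_I&\ge2\sum_i\scal{\widetilde d_i}{Y_j-Y_{i-1}}
\ge\sum_i\big(\|Y_j-Y_{i-1}\|_{W_{n_i}}^2-\|Y_j-Y_i\|_{W_{n_i}}^2\big)-CRY\\
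&\ge Y^2-\tfrac18(2Y)^2-CRY.
\end{align*}
Therefore $\|\xi_I\|^2\le Y^2\le C(R^2+M_I)$.

Next, $\xi'_I=\sum_{n\le t}E_nz_n$, where
$z_n=\sum_{i\in I}\theta_{i,n}u_i\otimes x_n$. By \eqref{e:th2},
$\sum_{n<s}\|z_n\|\le3R$, and $\sum_{n\le l}z_n$ lies within $3R$ of
$\sum_{i\in I,\,n_i\le l}d_i$. Thus $X_l=\sum_{n=s}^lz_n$ has norm at most
$Y+6R$. Computing componentwise, we find
\[
\Big\|\sum_{n=s}^tE_nz_n\Big\|^2
=\sum_{s\le l<t}\scal{(Q_l-Q_{l+1})X_l}{X_l}+\scal{Q_tX_t}{X_t}
\le C(Y+6R)^2,
\]
which completes the proof of \eqref{e:s3}.

\emph{Step 4: Conclusion.} Apply Lemma~\ref{l:1} to the $m$ pairs
$(\xi_I,\xi'_I)$ in their natural order, and to the vector $u$ which
represents the functional $v\otimes w\mapsto\scal{v}{KE^*w}$. We have
$\|u\|\le1$ and $\scal{\xi_I}{u}=\sum_{j\in I}\|K(y_j-y_{j-1})\|$. By
\eqref{e:s1}--\eqref{e:s2b}, the absolute values of the off-diagonal terms
add up to at most $CM$. By \eqref{e:s3} and \eqref{e:s1}, so do those of
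the diagonal terms. Hence
$\big(\sum_j\|K(y_j-y_{j-1})\|\big)^2\le Cm^{1-2/r}M\le C\Psi(k)^2M/k$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:1}}
Below, $C$ and $c$ denote strictly positive constants which depend only on
the parameters listed in the theorem. Set $W_n=(\Pi_nV_n)^{-1}$ and
$\|\cdot\|_n=\|\cdot\|_{W_n}$. These norms are uniformly equivalent to
$\|\cdot\|$, and
\[
\kappa^{-1}W_0\preccurlyeq W_{n+1}\preccurlyeq W_n\preccurlyeq W_0,\qquad
\sum_n\|W_n-W_{n+1}\|\le C(1+\Lambda).
\]
The change of variable $x\mapsto(W_0/\kappa)^{1/2}x$ brings these metrics
between $\Id$ and $\kappa\Id$ and leaves \eqref{e:G} unchanged.
Proposition~\ref{p:1} therefore applies to them on every interval of
integers, with a constant $C$ of the present type.

\medskip\noindent\emph{Basic estimates.} Set
\[
p_n=J_{\gamma_nV_nA}(x_n-\gamma_nV_nBx_n),\qquad
v_n=\gamma_n^{-1}V_n^{-1}(x_n-p_n)\in Ap_n+Bx_n.
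\]
Then $\rho_n=\|x_n-p_n\|$ and $\|v_n\|\le C\rho_n$. Since the resolvent is
nonexpansive for $\|\cdot\|_n$, we have
$x_{n+1}=x_n+\lambda_n(p_n-x_n)+e_n$ with $\sum_n\|e_n\|\le CD$. For all
$x$ and $y$ in $\HH$,
\begin{equation}\label{e:id}
\|x+\lambda_n(p_n-x_n)-y\|_n^2=\|x-y\|_n^2
+\frac{2\tau_n}{\Pi_n}\scal{y-x}{v_n}+\lambda_n^2\|x_n-p_n\|_n^2.
\end{equation}
The assumption on $B$ reads $\scal{x-y}{Bx-By}\ge\beta\|Bx-By\|^2_{V_n}$.
Hence, if $v'\in Ap'+Bx'$, the monotonicity of $A$ and Young's inequality
give
\begin{equation}\label{e:three}
\scal{p_n-p'}{v_n-v'}\ge\scal{p_n-p'}{Bx_n-Bx'}
\ge-\frac1{4\beta}\|(x_n-p_n)-(x'-p')\|_{V_n^{-1}}^2.
\end{equation}
Taking $(x',p',v')=(z,z,0)$ and using \eqref{e:id}, we obtain the usual
Fej\'er inequality
\[
\|x_{n+1}-e_n-z\|_n^2\le\|x_n-z\|_n^2-\lambda_n
\Big(2-\frac{\gamma_n}{2\beta}-\lambda_n\Big)\|x_n-p_n\|_n^2
\le\|x_n-z\|_n^2-c\rho_n^2.
\]
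Since $\|\cdot\|_{n+1}\le\|\cdot\|_n$, it yields first
$\sup_n\|x_n-z\|\le CD$ and then $\sum_n\rho_n^2\le CD^2$. By \eqref{e:id},
every $y$ in the convex hull of the iterates therefore satisfies
\begin{equation}\label{e:step}
\|x_{n+1}-y\|_{n+1}^2-\|x_n-y\|_n^2\le
\frac{2\tau_n}{\Pi_n}\scal{y-x_n}{v_n}+\sigma_n,
\end{equation}
where $\sigma_n=C(\rho_n^2+D\|e_n\|)$ and $\sum_n\sigma_n\le CD^2$.
Finally, \eqref{e:three} with $(x',p',v')=(x_l,p_l,v_l)$ gives
\begin{equation}\label{e:mono}
\scal{x_l-x_n}{v_n}\le\scal{x_l-x_n}{v_l}+C(\rho_l^2+\rho_n^2).
\end{equation}

\medskip\noindent\emph{Proof of {\rm(i)} and of weak convergence.}
By \eqref{e:mono}, $\scal{x_l-x_n}{v_n}\le C(D\rho_l+\rho_n^2)$. Hence
\eqref{e:step} gives $G_m(x_l)\le C(D^2+Dm\rho_l)$, and (i) follows from
Proposition~\ref{p:1}.

If $D=0$, then $x_n\equiv z$. Otherwise, suppose that the bounded sequence
$(\scal{x_n}{u})_{n\in\NN}$ has two cluster points for some $u\in\HH$. As
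$\rho_n\to0$, there exist $\delta>0$ and $n_0<n_1<\cdots$ such that
$n_{j-1}\rho_{n_j}\le D$ and $|\scal{x_{n_j}-x_{n_{j-1}}}{u}|\ge\delta$.
Then (i) gives $k\delta\le CD\|u\|k^{1-1/r}$ for every $k$, which is
impossible. So $(x_n)_{n\in\NN}$ converges weakly, and $(p_n)_{n\in\NN}$
has the same weak limit. This limit is a zero of $A+B$, because
$(A+B)p_n\ni v_n+Bp_n-Bx_n\to0$.

\medskip\noindent\emph{Proof of {\rm(ii)}.}
Fix $n$ and set $\phi_l=\|x_l-x_n\|_l^2\le CD^2$. Write \eqref{e:step} at
index $l$ with $y=x_n$, multiply by $\Pi_l$, and sum by parts. This gives
\[
2\sum_{l=0}^m\tau_l\scal{x_l-x_n}{v_l}\le\phi_0
+\sum_{l<m}(\Pi_{l+1}-\Pi_l)\phi_{l+1}+\sum_{l\le m}\Pi_l\sigma_l\le CD^2.
\]
Averaging \eqref{e:mono} over $l\le m$, we deduce that
$\scal{\overline{x}_m-x_n}{v_n}\le C(D^2/T_m+\rho_n^2)$. Since
$\sum_{n<m}\tau_n\le T_m$, \eqref{e:step} gives
$G_m(\overline{x}_m)\le CD^2$, and (ii) follows from Proposition~\ref{p:1}.

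\medskip\noindent\emph{Proof of {\rm(iii)}.}
Assume that $\HS{K}=1$ and set $F=f+h$, which is minimized at $z$. Because
of the errors, $F(x_n)$ need be neither finite nor decreasing. We therefore
work with the sequence
\[
w_0=z,\qquad w_{n+1}=(1-\lambda_n)w_n+\lambda_np_n,
\]
for which $F_n=F(w_n)<+\infty$. Set $\chi_n=\|x_n-w_n\|$. Since
$\chi_{n+1}\le(1-\varepsilon)\chi_n+\|e_n\|$, we have
$\sum_n\chi_n\le CD$. It is thus enough to prove (iii) for
$(w_n)_{n\in\NN}$.

The inclusion $v_n-\nabla h(x_n)\in\partial f(p_n)$, the convexity of $h$,
and the descent lemma in the norm $\|\cdot\|_{V_n^{-1}}$ give, for every
$y\in\HH$,
\begin{equation}\label{e:desc}
F(y)-F(p_n)\ge\scal{y-p_n}{v_n}-\frac1{2\beta}\|x_n-p_n\|^2_{V_n^{-1}}
\ge\scal{y-x_n}{v_n}+c\rho_n^2.
\end{equation}
With $y=w_n$, convexity and Young's inequality yield
\begin{equation}\label{e:Fn}
F_{n+1}-F_n\le\lambda_n\big(F(p_n)-F_n\big)\le C\chi_n^2-c\rho_n^2.
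\end{equation}
Set $\omega_n=\chi_n^2+|F_{n+1}-F_n|$. By \eqref{e:Fn},
$\rho_n^2\le C\omega_n$ and $F_n-F(p_n)\le C\omega_n$. So, if
$F(y)\le F_n$, \eqref{e:desc} gives $\scal{y-w_n}{v_n}\le C\omega_n$. Since
$w_{n+1}=w_n+\lambda_n(p_n-x_n)+\lambda_n(x_n-w_n)$, we infer from
\eqref{e:id} that
\begin{equation}\label{e:level}
F(y)\le F_n\quad\Rightarrow\quad
\|w_{n+1}-y\|_{n+1}\le\big(\|w_n-y\|_n^2+C\omega_n\big)^{1/2}+C\chi_n.
\end{equation}
For an interval of integers $I=[s,t]$, set
\[
\Sigma_I=\sum_{s\le n<t}\chi_n,\qquad
R_I=\operatorname{diam}\{w_n\}_{n\in I}+\Sigma_I
+\Big(\sum_{s\le n<t}\omega_n\Big)^{1/2},
\]
and call $m\in I$ a \emph{record} of $I$ if $F_m\le F_n$ for
$s\le n\le m$. We need two facts.
\begin{enumerate}[(a)]
\item
\emph{If $F_n\ge F_s$ for every $n\in I$, then $R_I\le C\Sigma_I$.}
Indeed, $F_t\ge F_s$ and \eqref{e:Fn} imply that
$\sum|F_{n+1}-F_n|\le2\sum(F_{n+1}-F_n)^+\le C\Sigma_I^2$, all sums being
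over $s\le n<t$. Hence $\sum\omega_n\le C\Sigma_I^2$. Iterating
\eqref{e:level} with $y=w_s$ bounds the diameter by
$C(\sum\omega_n)^{1/2}+C\Sigma_I$.
\item
\emph{If $m_0<\cdots<m_l$ are records of $I$, then
$\sum_j\|K(w_{m_j}-w_{m_{j-1}})\|\le CR_I\Psi(l)$.}
Indeed, for $y=w_{m_j}$ and $s\le n<m_j$, squaring \eqref{e:level} gives
$\|w_{n+1}-y\|_{n+1}^2-\|w_n-y\|_n^2\le C(\omega_n+R_I\chi_n)$. These
bounds add up to at most $CR_I^2$, and Proposition~\ref{p:1} applies to
$(w_n)_{n\in I}$.
\end{enumerate}
We now show, by induction on the cardinality of $I$, that for a suitable
constant $C_*$,
\begin{equation}\label{e:ind}
\sum_{j=1}^k\|K(w_{n_j}-w_{n_{j-1}})\|\le C_*R_I\Psi(k)
\quad\text{whenever $n_0<\cdots<n_k$ lie in $I$.}
\end{equation}
Let $L\ge1$ be an integer, to be fixed below. Split $I$ into at most $L+1$
\emph{blocks} according to the value of
$\lfloor L\Sigma_{[s,n]}/\Sigma_I\rfloor$, with a single block if
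$\Sigma_I=0$. Split each block into \emph{cells} by cutting just before
each of its records. Every cell $J$ starts at a record of its block and
satisfies the hypothesis of (a). Moreover, $\Sigma_J\le\Sigma_I/L$ and
$\sum_J\Sigma_J\le\Sigma_I$. Consequently,
\begin{equation}\label{e:cells}
\sum_JR_J\le CR_I\quad\text{and}\quad\sum_JR_J^2\le CR_I^2/L.
\end{equation}
The pairs $(n_{j-1},n_j)$ in \eqref{e:ind} are of three kinds.

At most $L$ pairs meet two blocks. They contribute at most $LR_I$.

Consider next the pairs which meet two cells of one block, and replace each
index by the first point of its cell. Each cell is involved at most twice,
so this costs at most $2\sum_JR_J$. By (b), applied in each block, these
pairs contribute at most $C(L+1)R_I\Psi(k)$.

Finally, let $k_J$ be the number of pairs contained in the cell $J$. If
$\Sigma_I=0$, then $R_J=0$ and these pairs contribute nothing. Otherwise,
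$s$ and $t$ lie in different blocks, so that $J\ne I$ and the induction
hypothesis applies to $J$. With $\Psi(0)=0$, we have
$\Psi(k_J)^2\le(k_J/k)\Psi(k)^2$. By the Cauchy--Schwarz inequality and
\eqref{e:cells}, these pairs contribute at most
$C_*\sum_JR_J\Psi(k_J)\le CC_*L^{-1/2}R_I\Psi(k)$.

Altogether, the sum in \eqref{e:ind} is at most
$C_1(L+1+C_*L^{-1/2})R_I\Psi(k)$, where $C_1$ depends neither on $L$ nor on
$C_*$. The choices $L=\lceil4C_1^2\rceil$ and $C_*=2C_1(L+1)$ close the
induction. Since $F_0=\min F$, (a) gives $R_{[0,n_k]}\le CD$, and (iii)
follows.\qed

\section{Variable metric primal-dual methods}\label{sec:4}

\subsection{Formulation}
Let $f\in\Gamma_0(\HH)$, let $g\in\Gamma_0(\GG)$, let $h\colon\HH\to\RR$ be
convex and differentiable, and let $L\colon\HH\to\GG$ be linear and
bounded. We consider the problem
\begin{equation}\label{e:primal}
\underset{x\in\HH}{\text{minimize}}\;\;f(x)+g(Lx)+h(x).
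\end{equation}
Sums of composite terms are covered by taking for $\GG$ a direct sum. For
brevity, we leave out the errors and the infimal convolutions of
\cite[Section~4]{CCPV}. Following that paper, define on $\HH\oplus\GG$
\[
\boldsymbol A(x,v)=(\partial f(x)+L^*v)\times(\partial g^*(v)-Lx),\qquad
\boldsymbol B(x,v)=(\nabla h(x),0).
\]
The operator $\boldsymbol A$ is maximally monotone, and the zeros of
$\boldsymbol A+\boldsymbol B$ are primal-dual solutions to
\eqref{e:primal}. We assume that such a zero $\boldsymbol z$ exists.

Let $(U_n)_{n\in\NN}$ and $(S_n)_{n\in\NN}$ be increasing sequences in
$\BP_\alpha(\HH)$ and $\BP_\alpha(\GG)$. Suppose that, for some
$\kappa_0\ge1$, $\sigma\in\left[0,1\right[$, and $\nu>0$, and for every
$n\in\NN$,
\[
U_n\preccurlyeq\kappa_0U_0,\quad S_n\preccurlyeq\kappa_0S_0,\quad
\|S_n^{1/2}LU_n^{1/2}\|\le\sigma,\quad
U_n^{1/2}\circ\nabla h\circ U_n^{1/2}\;\text{is $\nu$-Lipschitzian}.
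\]

\subsection{Two classes of algorithms}
In both classes of \cite{CCPV}, the point $\boldsymbol x_n=(x_n,v_n)$ is
updated by $\boldsymbol x_{n+1}=(1-\lambda_n)\boldsymbol x_n
+\lambda_n(p_n,q_n)$, where $\lambda_n\in[\varepsilon,1]$. The first class,
which extends \cite{Con,Vu}, uses
\begin{equation}\label{e:pd1}
\left\lfloor\begin{array}{l}
p_n=\prox_f^{U_n^{-1}}\big(x_n-U_n(L^*v_n+\nabla h(x_n))\big)\\
q_n=\prox_{g^*}^{S_n^{-1}}\big(v_n+S_nL(2p_n-x_n)\big).
\end{array}\right.
\end{equation}
The second one, which extends \cite{CHZ,LV}, requires $f=0$ and uses
\begin{equation}\label{e:pd2}
\left\lfloor\begin{array}{l}
s_n=x_n-U_n\nabla h(x_n)\\
q_n=\prox_{g^*}^{S_n^{-1}}\big(v_n+S_nL(s_n-U_nL^*v_n)\big)\\
p_n=s_n-U_nL^*q_n.
\end{array}\right.
\end{equation}

\begin{proposition}
Suppose that $\nu<2(1-\sigma^2)$ in the case of \eqref{e:pd1}, and that
$\nu<2$ in the case of \eqref{e:pd2}. Then $(\boldsymbol x_n)_{n\in\NN}$
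and its averages with weights $(\lambda_n)_{n\in\NN}$ satisfy {\rm(i)} and
{\rm(ii)} of Theorem~\ref{t:1}, with
\[
\kappa=1+\frac{\kappa_0-1}{1-\sigma},\quad\Lambda=+\infty,\quad
D=\|\boldsymbol x_0-\boldsymbol z\|,\quad
\rho_n=\|\boldsymbol x_n-(p_n,q_n)\|.
\]
In particular, $(K\overline{\boldsymbol x}_n)_{n\in\NN}$ has at most
$C(D\HS{K}/\delta)^r$ $\delta$-fluctuations, where $C$ depends only on
$(\alpha,\|U_0\|,\|S_0\|,\kappa_0,\sigma,\nu,\varepsilon)$.
\end{proposition}

\begin{proof}
In both cases, $(p_n,q_n)=J_{\boldsymbol V_n\boldsymbol A}
(\boldsymbol x_n-\boldsymbol V_n\boldsymbol B\boldsymbol x_n)$, where,
respectively,
\[
\boldsymbol V_n^{-1}=\begin{pmatrix}U_n^{-1}&-L^*\\-L&S_n^{-1}\end{pmatrix}
\quad\text{and}\quad
\boldsymbol V_n^{-1}=\begin{pmatrix}U_n^{-1}&0\\0&S_n^{-1}-LU_nL^*\end{pmatrix}.
\]
These operators decrease with $n$. Set
$\boldsymbol\Delta_n=\operatorname{diag}(U_n^{-1},S_n^{-1})$, so that
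$\boldsymbol V_n^{-1}\preccurlyeq2\boldsymbol\Delta_n$.

In the first case,
$\boldsymbol V_n^{-1}\succcurlyeq(1-\sigma)\boldsymbol\Delta_n$ and
$\boldsymbol V_0^{-1}-\boldsymbol V_n^{-1}\preccurlyeq
(\kappa_0-1)\boldsymbol\Delta_n$. Moreover,
$\|(x,v)\|^2_{\boldsymbol V_n^{-1}}\ge(1-\sigma^2)\|x\|^2_{U_n^{-1}}$, so
that $\|(w,0)\|^2_{\boldsymbol V_n}\le\|w\|^2_{U_n}/(1-\sigma^2)$ by
duality. We can thus take $\beta=(1-\sigma^2)/\nu$.

In the second case,
$\boldsymbol V_n^{-1}\succcurlyeq(1-\sigma^2)\boldsymbol\Delta_n$ and
$\boldsymbol V_0^{-1}-\boldsymbol V_n^{-1}\preccurlyeq
(\kappa_0-1)(1+\sigma^2)\boldsymbol\Delta_n$, and we can take
$\beta=1/\nu$.

In both cases, $\boldsymbol V_n\preccurlyeq\kappa\boldsymbol V_0$ and
$\beta>1/2$. Hence, after decreasing $\varepsilon$ if necessary,
Theorem~\ref{t:1} and Corollary~\ref{c:1} apply with $\gamma_n\equiv1$ and
$\eta_n\equiv0$.
\end{proof}

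\section{Examples attaining the bounds}\label{sec:5}
We first observe that the residual term in Theorem~\ref{t:1}(i) is needed.
In $\HH=\mathbb C$, take $Ax=\ii\tan(\pi/N)x$ with $N\ge3$, $B=0$,
$V_n\equiv\Id$, $\gamma_n\equiv\lambda_n\equiv1$, $x_0=1$, and no errors.
Then $x_{jN}=(-1)^j\cos^{jN}(\pi/N)$. For $n_j=jN$ and $K=\Id$, the
left-hand side of (i) tends to $2k$ as $N\to+\infty$, whereas
$\Psi(k)=\sqrt k$.

We now show that $\Psi$ is optimal in each of (i), (ii), and (iii), already
for the proximal point algorithm applied to a convex function.

\begin{theorem}\label{t:2}
Let $\kappa>1$. There exists $c>0$, depending only on $\kappa$, with the
following property. For every $\Lambda\in[0,+\infty]$ and every $k\ge1$,
there is an error-free instance of Theorem~\ref{t:1} with these values of
$\kappa$ and $\Lambda$, in which $A=\partial f$ for a Lipschitzian convex
function $f$,
\[
B=0,\quad\gamma_n\equiv\lambda_n\equiv1,\quad\eta_n\equiv0,\quad
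\Id\preccurlyeq V_n\preccurlyeq V_{n+1}\preccurlyeq\kappa\Id,\quad D=1,
\]
and there are a unit vector $u$ and strictly increasing sequences of
integers $(n_j)$ and $(n_j')$ such that $n_{j-1}\rho_{n_j}\le1$ for every
$j\ge1$ and
\begin{equation}\label{e:lower}
\sum_{j=1}^k|\scal{x_{n_j}-x_{n_{j-1}}}{u}|\ge c\Psi(k),\qquad
\sum_{j=1}^k|\scal{\overline{x}_{n'_j}-\overline{x}_{n'_{j-1}}}{u}|
\ge c\Psi(k).
\end{equation}
If $\Lambda=+\infty$, a single instance serves for every $k$. In that
instance, there exists $u\in\HH$ such that $(\scal{x_n}{u})_{n\in\NN}$ and
$(\scal{\overline{x}_n}{u})_{n\in\NN}$ have infinite $p$-variation for
every $p\in\left[1,r\right[$.
\end{theorem}

By the last assertion, the exponent $r$ in Corollary~\ref{c:1} cannot be
lowered, even if the constant is allowed to depend on the problem and on
the measurement.

In the proof, the iterates travel along successive quarter circles, as in
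Hundal's example \cite{Hun}. The function is built by assigning rapidly
decreasing values along the path, a classical device (see \cite{BDLM}). The
new ingredient is the choice of the directions: each one is orthogonal to
all later ones in the metric in force when it is visited, and yet they are
strongly correlated.

\begin{proof}
\emph{Step 1: The directions.} Set $q=1/2-1/r\in\left]0,1/2\right[$ and
$\vartheta=\cos(\pi q)=\kappa^{-1/2}$. Identify the real space
$\ell^2(\ZZ)$ with the square integrable functions on the unit circle which
have real Fourier coefficients. Let $H_i$ be the operator which multiplies
the coefficients of index less than $i$ by $\kappa^{-1}$ and leaves the
others unchanged. Then
$\kappa^{-1}\Id\preccurlyeq H_{i+1}\preccurlyeq H_i\preccurlyeq\Id$. In
this step, a bar denotes complex conjugation. Set
\[
\psi(\zeta)=\Big(\frac{1+\zeta}{1-\zeta}\Big)^q,\qquad
\phi=\psi-\frac1\psi,\qquad h=\overline{\phi}-\vartheta\phi.
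\]
Since $2q<1$, the functions $\psi$ and $1/\psi$ belong to the Hardy space
of exponent $2$. They have real Taylor coefficients and equal $1$ at the
origin. Hence $\phi$ has only strictly positive frequencies, and
$H_0h=\vartheta^2\overline{\phi}-\vartheta\phi=-\vartheta\overline{h}$. On
the upper and lower half circles,
$\psi=|\cot(t/2)|^qe^{\pm\ii\pi q/2}$, so that
$\psi=e^{\pm\ii\pi q}\overline{\psi}$. Therefore
\begin{equation}\label{e:h}
\overline{h}=\phi-\vartheta\overline{\phi}
=\pm\ii\sin(\pi q)\,\overline{(\psi+1/\psi)},\qquad
(H_0h)\,\overline{h}=\vartheta(1-\vartheta^2)\,\overline{(\psi+1/\psi)^2}.
\end{equation}
The last function is integrable, has no strictly positive frequencies, and
has mean $4\vartheta(1-\vartheta^2)$. The vectors
$h_j=\zeta^jh/\sqrt{4\vartheta(1-\vartheta^2)}$ thus satisfy
\begin{equation}\label{e:orth}
\scal{H_ih_i}{h_i}=1\quad\text{and}\quad
\scal{H_ih_i}{h_j}=0\;\;\text{for}\;\;j>i.
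\end{equation}
Let $t_1,\ldots,t_m$ be in $[1/2,1]$. On the arc $|t|\le1/m$, we have
$|\psi+1/\psi|\ge\operatorname{Re}\psi\ge m^q/\sqrt2$ and
$|\sum_jt_j\zeta^j|\ge m\cos(1)/2$. By \eqref{e:h} and Parseval's identity,
there is $c_1>0$, depending only on $\kappa$, such that
\begin{equation}\label{e:big}
\Big\|\sum_{j=1}^mt_jh_j\Big\|^2\ge c_1m^{1+2q}=c_1m^{2-2/r}.
\end{equation}

\emph{Step 2: The metrics.} Set
\[
k'=\lceil k/2\rceil,\qquad
m=\min\{k',1+\lfloor\Lambda/(\kappa-1)\rfloor\},\qquad
N=\lfloor k'/m\rfloor.
\]
Then $mN\ge k/4$ and $2mN-1\le k$. Let
$\HH=\ell^2(\NN)\oplus\ell^2(\ZZ)^N$. List the $N$ copies of $h_1$, one in
each summand $\ell^2(\ZZ)$, then the $N$ copies of $h_2$, and so on up to
$h_m$. Let $(e_s)_{s\in\NN}$ be obtained from the canonical basis of
$\ell^2(\NN)$ by replacing, for $1\le j\le mN$, the vector of index $2j-1$
with the $j$th vector of the list. If that vector is a copy of $h_i$, set
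$M_{2j-2}=M_{2j-1}=\Id\oplus H_i\oplus\cdots\oplus H_i$. For $s\ge2mN$, set
$M_s=M_{2mN-1}$. When $\Lambda=+\infty$, we have $N=1$ and we continue the
list indefinitely instead, so that these objects do not depend on $k$.

The operators $M_s^{-1}$ increase, lie between $\Id$ and $\kappa\Id$, and
have total variation at most $\Lambda$, since each change has norm
$\kappa-1$. By \eqref{e:orth}, for the scalar product defined by $M_s$,
\begin{equation}\label{e:chain}
e_s\;\text{and}\;e_{s+1}\;\text{are orthonormal, and both are orthogonal
to}\;e_{s'}\;\text{for every}\;s'\ge s+2.
\end{equation}

\emph{Step 3: The path.} Set $N_s=2^{s+4}$ and $\omega_s=\pi/(2N_s)$.
Enumerate the vectors
\[
\cos(i\omega_s)e_s+\sin(i\omega_s)e_{s+1}\qquad(s\in\NN,\;0\le i<N_s)
\]
in the lexicographic order of $(s,i)$ as $(o_l)_{l\in\NN}$, and let $s(l)$
be the value of $s$ attached to $o_l$. Set $t_0=1$,
$t_{l+1}=t_l\cos^2\omega_{s(l)}$, and $y_l=t_lo_l$. The sequence $(t_l)$
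decreases strictly, and it stays in $[1/2,1]$ because
$\sum_sN_s\omega_s^2\le1/2$. Set
\[
g_l=M_{s(l)}(y_l-y_{l+1}),\quad\sigma_l=\scal{g_l}{y_l-y_{l+1}}>0,\quad
\beta_l=t_l\cos\omega_{s(l)}-t_{l+1}>0.
\]
Then $\scal{g_l}{y_{l+1}}=t_{l+1}\beta_l$. Let $s=s(l)$ and
$y\in\{0\}\cup\{y_j\}_{j\ge l+2}$. Measure lengths and angles with $M_s$.
By \eqref{e:chain}, the projection of $y$ onto the plane spanned by $e_s$
and $e_{s+1}$ has some length $t\le t_{l+2}$, and it lies in the sector
between $o_{l+1}$ and $e_{s+1}$, at some angle $\chi\in[0,\pi/2]$ from
$o_{l+1}$. Hence
$\scal{g_l}{y}=t(t_l\cos(\chi+\omega_s)-t_{l+1}\cos\chi)\le t_{l+2}\beta_l$.
With $\delta_l=(t_{l+1}-t_{l+2})\beta_l>0$, this reads
\begin{equation}\label{e:sep}
\scal{g_l}{y-y_{l+1}}\le-\delta_l\quad\text{for every}\;\;
y\in\{0\}\cup\{y_j\}_{j\ge l+2}.
\end{equation}

\emph{Step 4: The function.} The sequences $(y_l)$ and $(g_l)$ are bounded,
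so $\Gamma=\sup_{j,l}|\scal{g_l}{y_j-y_{l+1}}|$ is finite. Choose integers
$L_l\ge2$ recursively, so large that, for every $l\ge1$,
\begin{equation}\label{e:L}
\frac{\sigma_l}{L_l}\le2^{-l}\min_{j<l}\frac{\delta_j}{L_j}
\quad\text{and}\quad\frac{\Gamma}{L_l}\le\frac{\sigma_{l-1}}{L_{l-1}}.
\end{equation}
Set $\varphi_l=\sum_{j\ge l}\sigma_j/L_j$, so that
$\varphi_{l+1}\le\delta_l/L_l$, and define
\[
f_l(x)=\varphi_{l+1}+\frac{\scal{g_l}{x-y_{l+1}}}{L_l},\qquad
f=\max\Big\{0,\sup_{l\in\NN}f_l\Big\}.
\]
The function $f$ is convex and Lipschitzian. We have $f_l(y_l)=\varphi_l$
and $f_l(y_{l+1})=\varphi_{l+1}$. By \eqref{e:sep}, $f_l\le0$ at $0$ and at
$y_j$ for $j\ge l+2$. For $j<l$, \eqref{e:L} gives
$f_l(y_j)\le\varphi_{l+1}+\sigma_{l-1}/L_{l-1}\le\varphi_j$. It follows
that $f(0)=0=\min f$ and that $f(y_l)=\varphi_l$ for every $l$. By
convexity, $f=f_l$ on the segment $[y_l,y_{l+1}]$. Hence $g_l/L_l$ is a
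subgradient of $f$ at every point of this segment.

Take $z=0$ and $x_0=y_0$, so that $D=1$. Set $\nu_l=\sum_{j<l}L_j$, and
$V_n=M_{s(l)}^{-1}$ for $\nu_l\le n<\nu_{l+1}$. The points
\begin{equation}\label{e:orbit}
x_{\nu_l+i}=y_l+\frac{i}{L_l}(y_{l+1}-y_l)\qquad(0\le i\le L_l)
\end{equation}
satisfy $V_n^{-1}(x_n-x_{n+1})=g_l/L_l\in\partial f(x_{n+1})$ for
$\nu_l\le n<\nu_{l+1}$. They are therefore the iterates \eqref{e:fb}, and
the hypotheses of Theorem~\ref{t:1} hold with
$\alpha=\beta=\varepsilon=1$ and $\mu=\kappa$.

\emph{Step 5: The lower bounds.} Let $l_j=\sum_{s<j}N_s$, so that
$o_{l_j}=e_j$, and set $n_j=\nu_{l_j}$. Then $x_{n_j}=t_{l_j}e_j$. Let
$w=\sum_{j=1}^{mN}x_{n_{2j-1}}$ and $u=w/\|w\|$. As $u$ is orthogonal to
every $e_{2j}$, \eqref{e:big} gives
\[
\sum_{j=1}^k|\scal{x_{n_j}-x_{n_{j-1}}}{u}|\ge\|w\|
\ge\big(c_1Nm^{2-2/r}\big)^{1/2}\ge2c\Psi(k),
\]
for some $c>0$ depending only on $\kappa$.

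Set $\nu_l'=\nu_l+\lfloor\sqrt{L_l}\rfloor<\nu_{l+1}$. By \eqref{e:orbit},
if $L_0,\ldots,L_{l-1}$ are fixed and $L_l\to+\infty$, then
$\rho_{\nu_l}=\|y_l-y_{l+1}\|/L_l\to0$ and $\overline{x}_{\nu'_l}\to y_l$.
In the recursive choice of $L_l$, we may therefore also require that
$\nu_l\rho_{\nu_l}\le1$ and $\|\overline{x}_{\nu_l'}-y_l\|\le2^{-l-2}c$.
Then $n_{j-1}\rho_{n_j}\le1$. With $n_j'=\nu'_{l_j}$, the two sums in
\eqref{e:lower} differ by at most $c\le c\Psi(k)$. This proves
\eqref{e:lower}.

Finally, let $\Lambda=+\infty$ and $p\in\left[1,r\right[$. By
\eqref{e:lower} and H\"older's inequality, the continuous seminorms
$u\mapsto(\sum_{j\le k}|\scal{x_{n_j}-x_{n_{j-1}}}{u}|^p)^{1/p}$ have norm
at least $ck^{1/p-1/r}$, which tends to $+\infty$. By the Banach--Steinhaus
theorem, they are unbounded at every point of a residual subset of $\HH$.
The same holds for the averages. It remains to intersect these residual
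sets along a sequence $p\uparrow r$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and
Monotone Operator Theory in Hilbert Spaces}, Springer, 2011.

\bibitem{BT} H. H. Bauschke and Tran Thanh Tung, Ces\`aro means of firmly
nonexpansive iterates need not converge strongly, arXiv:2605.25491, 2026.

\bibitem{BDLM} J. Bolte, A. Daniilidis, O. Ley, and L. Mazet,
Characterizations of \L ojasiewicz inequalities and applications,
arXiv:0802.0826, 2008.

\bibitem{CHZ} P. Chen, J. Huang, and X. Zhang, A primal-dual fixed point
algorithm for convex separable minimization with applications to image
restoration, \emph{Inverse Problems}, vol.~29, 2013.

\bibitem{CCPV} P. L. Combettes, L. Condat, J.-C. Pesquet, and B. C. V\~u, A
forward-backward view of some primal-dual optimization methods in image
recovery, arXiv:1406.5439, 2014.

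\bibitem{CV13} P. L. Combettes and B. C. V\~u, Variable metric
quasi-Fej\'er monotonicity, \emph{Nonlinear Anal.}, vol.~78, 2013.

\bibitem{CV14} P. L. Combettes and B. C. V\~u, Variable metric
forward-backward splitting with applications to monotone inclusions in
duality, \emph{Optimization}, vol.~63, 2014.

\bibitem{Con} L. Condat, A primal-dual splitting method for convex
optimization involving Lipschitzian, proximable and linear composite terms,
\emph{J. Optim. Theory Appl.}, vol.~158, 2013.

\bibitem{CTZ} F. Cui, Y. Tang, and C. Zhu, Convergence analysis of a
variable metric forward-backward splitting algorithm with applications,
\emph{J. Inequal. Appl.}, 2019:141.

\bibitem{Gul} O. G\"uler, On the convergence of the proximal point
algorithm for convex minimization, \emph{SIAM J. Control Optim.}, vol.~29,
1991.

\bibitem{HS} H. Helson and G. Szeg\H{o}, A problem in prediction theory,
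\emph{Ann. Mat. Pura Appl.}, vol.~51, 1960.

\bibitem{Hun} H. S. Hundal, An alternating projection that does not
converge in norm, \emph{Nonlinear Anal.}, vol.~57, 2004.

\bibitem{JKRW} R. L. Jones, R. Kaufman, J. M. Rosenblatt, and M. Wierdl,
Oscillation in ergodic theory, \emph{Ergodic Theory Dynam. Systems},
vol.~18, 1998.

\bibitem{Koh} U. Kohlenbach, A uniform quantitative form of sequential weak
compactness and Baillon's nonlinear ergodic theorem, \emph{Commun. Contemp.
Math.}, vol.~14, 2012.

\bibitem{KLN} U. Kohlenbach, L. Leu\c{s}tean, and A. Nicolae, Quantitative
results on Fej\'er monotone sequences, arXiv:1412.5563, 2014.

\bibitem{LMN} D. A. Lorenz, J. Marquardt, and E. Naldi, The degenerate
variable metric proximal point algorithm and adaptive stepsizes for
primal-dual Douglas--Rachford, arXiv:2302.13128, 2023.

\bibitem{LV} I. Loris and C. Verhoeven, On a generalization of the
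iterative soft-thresholding algorithm for the case of non-separable
penalty, \emph{Inverse Problems}, vol.~27, 2011.

\bibitem{MP} P. Manselli and C. Pucci, Maximum length of steepest descent
curves for quasi-convex functions, \emph{Geom. Dedicata}, vol.~38, 1991.

\bibitem{NPP} M. Neri, N. Pischke, and T. Powell, Generalized fluctuation
bounds for stochastic algorithms in the presence of compactness,
arXiv:2602.22741, 2026.

\bibitem{Opi} Z. Opial, Weak convergence of the sequence of successive
approximations for nonexpansive mappings, \emph{Bull. Amer. Math. Soc.},
vol.~73, 1967.

\bibitem{Pis} N. Pischke, Generalized Fej\'er monotone sequences and their
finitary content, arXiv:2312.01852, 2023.

\bibitem{Sal} S. Salzo, The variable metric forward-backward splitting
algorithm under mild differentiability assumptions, \emph{SIAM J. Optim.},
vol.~27, 2017.

\bibitem{SO} Y. Suzuki and S. Ono, Learning variable metrics for convergent
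proximal splitting algorithms, arXiv:2610.22204, 2026.

\bibitem{Vu} B. C. V\~u, A splitting algorithm for dual monotone inclusions
involving cocoercive operators, \emph{Adv. Comput. Math.}, vol.~38, 2013.

\end{thebibliography}
\end{document}
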